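\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}

\title{Ultrametric Graphons and the Sign Structure of\\ Spectral Projectors: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sign structure theorem for random graphs sampled from an ultrametric graphon, stated by Mor\'an Ledezma. The theorem says that the empirical Laplacian projector of a community is positive on pairs of vertices from the same sub-community and negative on pairs from different ones. The proof writes an off-diagonal entry of the projector as a bilinear form in two columns of the adjacency matrix. An operator norm estimate makes the form deterministic, and Hoeffding's inequality then evaluates it. One argument covers all levels of the hierarchy, including the last, where the rank of the projector grows with the graph. The probability of even one wrong sign is exponentially small in the number of vertices.
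\end{abstract}

\section{Introduction}

The signs of a Laplacian eigenvector are among the oldest tools for dividing a network in two. When a community has three or more parts, the relevant eigenvalue may be multiple, and the natural object is its spectral projector. Mor\'an Ledezma \cite{ML} proposed to read each split of a nested community structure from the signs of such a projector. This is the sign structure theorem \cite[Theorem 6.6]{ML}, the central result of that paper and the subject of this one.

\subsection{Ultrametric graphons and the sign problem}

In an ultrametric graphon, the probability of an edge depends only on the smallest community containing its endpoints. For a sample of $n$ vertices, the projectors of the expected Laplacian are explicit. Within a community, their off-diagonal entries have the desired signs and have size of order $1/n$. The problem is to show that sampling changes \emph{each} of these entries by less than its size.

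In \cite{ML} the theorem is stated, without a separate proof, as a consequence of a Davis--Kahan estimate of order $n^{\gamma-1/2}$, $\gamma>0$, in Frobenius norm. That estimate does not control every sign. Indeed, negating one row and the corresponding column of a projector with entries $O(1/n)$ produces another projector at Frobenius distance $O(n^{-1/2})$. An entrywise argument is needed.

\subsection{Entrywise perturbation of graph Laplacians}

Balakrishnan, Xu, Krishnamurthy and Singh \cite{BXKS} controlled every coordinate of the Fiedler vector of a noisy hierarchical block matrix. Lei, Li and Lou \cite{LLL} did so for sparse block models on binary trees, and Deng, Ling and Strohmer \cite{DLS} reached the exact recovery threshold for two equal communities.

The closest general result is Lei's $\ell_{2\to\infty}$ bound for Laplacian eigenspaces \cite[Theorems 2.6 and 3.11]{Lei}. It is the natural existing route to the theorem for communities above the last level. It rests on a long argument with leave-one-out matrices, alignment of eigenbases and contour integrals. It also requires the selected eigenvalues to be separated from the degrees, which fails at the last level. On the other hand, \cite{LLL,DLS,Lei} apply to sparse graphs, which we do not treat.

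Several ideas below come from earlier work. Solving the eigenvalue equation for one coordinate, after splitting off the diagonal, is used in \cite{vLBB,BXKS,DLS} and is called diagonal surgery in \cite{Lei}. Our Lemma~\ref{lem:identity} does this in both indices of a projector. It is a relative of the Schur complement formula for off-diagonal resolvent entries in random matrix theory \cite{EY}, although it involves no minors. Comparing projectors by a contour integral is classical \cite{Kato}; see \cite{Oliveira} for random graphs. Our contribution is the observation that, in the dense regime, the two-sided formula reduces the entrywise problem to an operator norm bound and a scalar concentration estimate.

\section{Main results and organization}

The main result is Theorem~\ref{thm:main}. It contains the sign structure theorem for arbitrary depth, branching and community sizes, and for any positive kernel, monotone or not. The failure probability is at most $e^{-cn}$.

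Two points about the statement in \cite{ML} should be made explicit. First, the eigenvalue of a node with $m$ children is taken there to have multiplicity $m-1$, so no other node shares it. Some condition of this kind is necessary (Example~\ref{ex:constant}). We need only that no ancestor or descendant shares it, which is automatic for strictly decreasing kernels. Second, the final clause, about the Fiedler vector of two communities, tacitly assumes that edges are more likely inside each community than between them. We prove the clause under this assumption, and show that it is false otherwise (Example~\ref{ex:fiedler}).

Section~\ref{sec:model} describes the model and computes its deterministic spectrum. Section~\ref{sec:sign} proves the entrywise estimate and the theorem. Section~\ref{sec:threshold}, which is not needed for the theorem, applies the same estimate to the detectability threshold of \cite{ML}. No result of \cite{ML} is assumed. Apart from the spectral and residue theorems, we use three standard facts. Here and below, $\|\cdot\|$ is the Euclidean or operator norm.

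\begin{itemize}
\item \emph{Weyl's inequality.} The ordered eigenvalues of real symmetric matrices $X,Y$ of the same size differ by at most $\|X-Y\|$.
\item \emph{Hoeffding's inequality} \cite{Hoeffding}. For independent random variables $X_l\in[0,1]$, a fixed real vector $b$ and $t>0$,
\[
\mathbb P\Bigl(\Bigl|\sum_l b_l(X_l-\mathbb EX_l)\Bigr|>t\|b\|\Bigr)\le 2e^{-2t^2}.
\]
\item \emph{Nets} \cite[Lemmas 5.2 and 5.4]{Vershynin}. There is a set $\mathcal N$ of at most $9^n$ unit vectors in $\mathbb R^n$ such that $\|X\|\le2\max_{u\in\mathcal N}|u^\top Xu|$ for every real symmetric $n\times n$ matrix $X$.
\end{itemize}

\section{Ultrametric graphons and their Laplacians}\label{sec:model}

\subsection{The tree and the sampled graphs}

Fix finitely many nested partitions of $[0,1]$ into intervals of positive rational length, beginning with the trivial partition. At each step, every interval is divided into at least two \emph{children}. The intervals are the \emph{nodes} of a tree with root $[0,1]$. Write $\mu(I)$ for the length of a node $I$ and $F(I)$ for its parent. Give the nodes heights $h(I)>0$ that decrease strictly from parent to child. For $x\ne y$, let $d(x,y)$ be the height of the smallest node containing both points, and let $d(x,x)=0$.

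\begin{definition}[\cite{ML}]
An \emph{ultrametric graphon} is a function $W(x,y)=w(d(x,y))$ with $w:[0,\infty)\to(0,1]$. We write $w_I=w(h(I))$.
\end{definition}

Let $N$ be the least common denominator of the lengths, and put $n=N_k=kN$ with $k\ge2$. The vertices $1,\dots,n$ correspond to equally spaced points $x_1,\dots,x_n$, of which $n\mu(I)$ lie in each node $I$. We identify a node with its set of vertices, so $|I|=n\mu(I)$. The children of a last-level node are its individual vertices.

Put $P_{ij}=W(x_i,x_j)$ for $i\ne j$, and $P_{ii}=0$. The random adjacency matrix $A$ is symmetric with zero diagonal, and the $A_{ij}$ with $i<j$ are independent Bernoulli variables of mean $P_{ij}$. The deterministic and random Laplacians are
\[
L_d^k=P-\operatorname{diag}(P\one),\qquad L_r^k=A-\operatorname{diag}(A\one).
\]
We work with the positive semidefinite matrices
\[
H=-L_d^k/n,\qquad \hat H=-L_r^k/n.
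\]
A \emph{Fiedler vector} of $L_r^k$ is a unit eigenvector for the second smallest eigenvalue of $\hat H$.

\subsection{Eigenvalues and projectors}

For a node $I$, let $\mathcal V_I$ consist of the vectors that are supported in $I$, are constant on each child of $I$, and have sum zero. Its dimension is the number of children minus one, and its orthogonal projector is
\begin{equation}\label{eq:EI}
E_I=\sum_{C\text{ child of }I}\frac{\one_C\one_C^\top}{|C|}-\frac{\one_I\one_I^\top}{|I|}.
\end{equation}
Define
\begin{equation}\label{eq:nu}
\nu(I)=\mu(I)w_I+\sum_{J:\ I\subseteq J\ne[0,1]}\bigl(\mu(F(J))-\mu(J)\bigr)w_{F(J)}.
\end{equation}
This is an average, with positive weights, of the values $w_J$ on the path from $I$ to the root. It lies in $(0,1]$ and does not depend on $k$. The following computation is known (see \cite{ML}, and \cite{LLL} for binary trees).

\begin{prop}\label{prop:spectrum}
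We have $H=\sum_I\nu(I)E_I$, where the projectors $E_I$ are mutually orthogonal and sum to $\Id-\one\one^\top/n$. If $B$ is the last-level node containing $i$, then $H_{ii}=\nu(B)-w_B/n$.
\end{prop}

\begin{proof}
Two distinct nodes are either disjoint, or one lies in a child of the other. In both cases their spaces are orthogonal. The sum of \eqref{eq:EI} over all nodes telescopes to $\Id-\one\one^\top/n$, and $H\one=0$.

For $i\in I$, formula \eqref{eq:nu} says that $n\nu(I)=|I|w_I+\sum_{l\notin I}P_{il}$. Taking $I=B$ gives the value of $H_{ii}$. For $f\in\mathcal V_I$ and $i\in I$ it gives
\[
n(Hf)_i=\sum_lP_{il}(f_i-f_l)=w_I\sum_{l\in I}(f_i-f_l)+f_i\sum_{l\notin I}P_{il}=n\nu(I)f_i.
\]
For $i\notin I$, the weight $P_{il}$ is the same for all $l\in I$, so $(Hf)_i=0$.
\end{proof}

Thus the eigenvalue of $L_d^k$ attached to $I$ is $\lambda(I)=-n\nu(I)$.

\section{Random Laplacians: The entries and signs of spectral projectors}\label{sec:sign}

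\subsection{An entrywise estimate}

The proof is based on the following identity. Scalars stand for multiples of $\Id$ where appropriate, and circles are positively oriented.

\begin{lem}\label{lem:identity}
Let $M$ be a real symmetric matrix, $\Gamma$ a circle avoiding its spectrum, and $E$ the spectral projector for the eigenvalues inside $\Gamma$. Let $i\ne j$, and suppose that $x=M_{ii}$ and $y=M_{jj}$ are both inside or both outside $\Gamma$. Then the matrix
\begin{equation}\label{eq:T}
T=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{(z-M)^{-1}}{(z-x)(z-y)}\,dz
\end{equation}
is real and symmetric, and $E_{ij}=e_i^\top(M-x)\,T\,(M-y)e_j$.
\end{lem}

\begin{proof}
We have $T=g(M)$, where $g(t)$ is the integral \eqref{eq:T} with a real number $t$ in place of $M$. The residues of its integrand sum to zero. Hence $g(t)=0$ if $t$ is on the same side of $\Gamma$ as $x$ and $y$. Otherwise $g(t)=\pm1/((t-x)(t-y))$, with the plus sign when $t$ is inside. So $g$ is real and
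\[
(t-x)\,g(t)\,(t-y)=\chi(t)-\chi(x),
\]
where $\chi$ is the indicator of the interior of $\Gamma$. Therefore $(M-x)T(M-y)=E-\chi(x)\Id$. Take the $(i,j)$ entry.
\end{proof}

Let $a_i$ and $p_i$ be the $i$-th columns of $A$ and $P$. The lemma is useful because
\begin{equation}\label{eq:columns}
(\hat H-\hat H_{ii})e_i=-a_i/n,\qquad (H-H_{ii})e_i=-p_i/n,\qquad \|a_i\|,\|p_i\|\le\sqrt n.
\end{equation}
An error of norm $\varepsilon$ in $T$ thus costs only $\varepsilon/n$ in an entry of the projector, however that error depends on the graph.

In the next two statements, $P$ may be any symmetric matrix with entries in $[0,1]$ and zero diagonal. The first consists of routine concentration bounds.

\begin{lem}\label{lem:concentration}
Let $9/\sqrt n\le\varepsilon\le1$. For $i\ne j$ and any deterministic real matrix $T$,
\begin{align}
\mathbb P\bigl(\|\hat H-H\|>\varepsilon\bigr)&\le(2n+2)e^{-\varepsilon^2n/2},\label{eq:norm}\\
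\mathbb P\bigl(|a_i^\top Ta_j-p_i^\top Tp_j|>3\varepsilon n\|T\|\bigr)&\le4e^{-2\varepsilon^2n}.\label{eq:form}
\end{align}
\end{lem}

\begin{proof}
Put $R=A-P$, so that $n(\hat H-H)=\operatorname{diag}(R\one)-R$. By Hoeffding's inequality, each row sum of $R$ exceeds $\varepsilon n/2$ in absolute value with probability at most $2e^{-\varepsilon^2n/2}$. For a unit vector $u$, the coefficient vector of $u^\top Ru=\sum_{i<j}2u_iu_jR_{ij}$ has norm at most $\sqrt2$. A union bound over $\mathcal N$ gives
\[
\mathbb P(\|R\|>\varepsilon n/2)\le2\cdot9^ne^{-\varepsilon^2n^2/16}\le 2e^{-\varepsilon^2n^2/32}\le2e^{-\varepsilon^2n/2},
\]
since $n\ge\varepsilon^2n\ge81$. This proves \eqref{eq:norm}.

For \eqref{eq:form}, write
\[
a_i^\top Ta_j-p_i^\top Tp_j
=p_i^\top T(a_j-p_j)+\sum_{l\ne i,j}R_{li}(Ta_j)_l+R_{ji}(Ta_j)_j.
\]
The vectors $T^\top p_i$ and $Ta_j$ have norm at most $\sqrt n\|T\|$, and the variables $R_{li}$ with $l\ne i,j$ are independent of $a_j$. Apply Hoeffding's inequality with $t=\varepsilon\sqrt n$ to the first term and, conditionally on $a_j$, to the second. Each exceeds $\varepsilon n\|T\|$ in absolute value with probability at most $2e^{-2\varepsilon^2n}$. The third term is always bounded by $\sqrt n\|T\|\le\varepsilon n\|T\|$.
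\end{proof}

\begin{prop}\label{prop:entrywise}
Let $0<\delta\le1$ and $9/\sqrt n\le\varepsilon\le\delta/2$. Let $\Gamma$ be a circle of radius at most $1$, at distance at least $\delta$ from all eigenvalues and diagonal entries of $H$. Let $E$ and $\hat E$ be the spectral projectors of $H$ and $\hat H$ for the eigenvalues inside $\Gamma$. With probability at least $1-3n^2e^{-\varepsilon^2n/2}$, we have $\|\hat H-H\|\le\varepsilon$ and
\[
|\hat E_{ij}-E_{ij}|\le\frac{17\,\varepsilon}{\delta^4\,n}
\]
for all $i\ne j$ such that $H_{ii}$ and $H_{jj}$ are on the same side of $\Gamma$.
\end{prop}

\begin{proof}
Suppose that $\|\hat H-H\|\le\varepsilon$. From $H$ to $\hat H$, each eigenvalue and each diagonal entry moves by at most $\varepsilon$. It therefore stays on its side of $\Gamma$, at distance at least $\delta/2$.

Fix a pair $i,j$ as in the statement, and let $T$ and $\hat T$ be the matrices \eqref{eq:T} for $H$ and $\hat H$. On $\Gamma$, the three factors $(z-H)^{-1}$, $(z-H_{ii})^{-1}$ and $(z-H_{jj})^{-1}$ have norm at most $1/\delta$. Their counterparts for $\hat H$ have norm at most $2/\delta$. By the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, corresponding factors differ by at most $2\varepsilon/\delta^2$. Replacing the factors one at a time, we get
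\[
\|T\|\le\frac1{\delta^3},\qquad
\|\hat T-T\|\le\frac{2\varepsilon}{\delta^2}\cdot\frac{1+2+4}{\delta^2}=\frac{14\varepsilon}{\delta^4}.
\]
By Lemma~\ref{lem:identity} and \eqref{eq:columns},
\[
n^2(\hat E_{ij}-E_{ij})=a_i^\top(\hat T-T)a_j+\bigl(a_i^\top Ta_j-p_i^\top Tp_j\bigr).
\]
The first term is bounded by $14\varepsilon n/\delta^4$. The matrix $T$ is deterministic, and outside the event in \eqref{eq:form} the second term is bounded by $3\varepsilon n/\delta^3$. The event in \eqref{eq:norm} and the at most $\binom n2$ events in \eqref{eq:form} have total probability at most $3n^2e^{-\varepsilon^2n/2}$.
\end{proof}

\subsection{The sign structure theorem}

\begin{thm}[Sign structure]\label{thm:main}
Let $W$ be an ultrametric graphon, and let $I$ be a node at any level, with children $C_1,\dots,C_m$. Let $r$ be the multiplicity of $\lambda(I)$ in $L_d^k$. Assume that $r=m-1$ or, more generally, that
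\begin{equation}\label{eq:hyp}
\nu(J)\ne\nu(I)\quad\text{for every node $J$ with $J\subsetneq I$ or $J\supsetneq I$.}
\end{equation}
There is $c=c(W)>0$ such that, for all sufficiently large $n=N_k$, the following holds with probability at least $1-e^{-cn}$. The spectral projector $\hat E$ of $L_r^k$ for its $r$ eigenvalues closest to $\lambda(I)$ is well defined, and for all $i,j\in I$:
\begin{itemize}
\item $\hat E_{ij}>0$ if $i$ and $j$ lie in the same child of $I$;
\item $\hat E_{ij}<0$ if $i$ and $j$ lie in different children of $I$.
\end{itemize}
Moreover, if $I$ is the root, $m=2$, and $w_I<w_J$ for all other nodes $J$, then $r=1$. On the same event, the Fiedler vector of $L_r^k$ is positive on one child and negative on the other.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:spectrum}, the spectrum of $H$ consists of $0$ and the numbers $\nu(J)$, and $r=m-1$ implies \eqref{eq:hyp}. Let $4\delta\in(0,1]$ be the distance from $\nu(I)$ to the other points of this spectrum. It does not depend on $k$. Let $\Gamma$ have centre $\nu(I)$ and radius $2\delta$.

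For $n\ge1/\delta$, each $H_{ii}$ is within $\delta$ of $\nu(B)$, where $B$ is the last-level node containing $i$. So $\Gamma$ satisfies the hypothesis of Proposition~\ref{prop:entrywise}. If $I$ is at the last level, all $H_{ii}$ with $i\in I$ are inside $\Gamma$. Otherwise they are all outside, by \eqref{eq:hyp}.

Any other node $J$ with $\nu(J)=\nu(I)$ is disjoint from $I$. Hence the projector $E$ of Proposition~\ref{prop:entrywise} agrees with $E_I$ on $I\times I$. For distinct $i,j\in I$, formula \eqref{eq:EI} gives
\[
nE_{ij}=
\begin{cases}
1/\mu(C_a)-1/\mu(I)>0,& i,j\in C_a,\\
-1/\mu(I)<0,& i,j\text{ in different children},
\end{cases}
\]
where only the second case occurs at the last level. The absolute values of these numbers are at least some $\eta\in(0,1]$ independent of $k$.

Apply Proposition~\ref{prop:entrywise} with the constant $\varepsilon=\eta\delta^4/18$. For large $n$, its event has probability at least $1-e^{-\varepsilon^2n/4}$. On this event, Weyl's inequality shows that exactly $r$ eigenvalues of $\hat H$ lie inside $\Gamma$, so they are the $r$ closest to its centre. Also $n|\hat E_{ij}-E_{ij}|<\eta$ for all distinct $i,j\in I$, which gives the off-diagonal signs. Since $\hat E$ is an orthogonal projector and $|I|\ge2$, it follows that $\hat E_{ii}=\sum_j\hat E_{ij}^2>0$ for $i\in I$.

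Under the assumptions of the last statement, \eqref{eq:nu} gives $0<\nu(I)=w_I<\nu(J)$ for all $J\ne I$. So $r=1$, and the eigenvalue of $\hat H$ inside $\Gamma$ is the second smallest. Thus $\hat E_{ij}=y_iy_j$ for the Fiedler vector $y$, and the claim follows.
\end{proof}

Formula \eqref{eq:nu} gives $\nu(J)-\nu(F(J))=\mu(J)(w_J-w_{F(J)})$. Consequently, \eqref{eq:hyp} holds at every node when $w$ is strictly decreasing. This includes \cite[Example 5.2]{ML}, in which two sibling communities share an eigenvalue. The proof also gives a rate. Choosing $\varepsilon=\sqrt{10(\log n)/n}$ instead shows that, with probability at least $1-3n^{-3}$,
\[
\max_{i,j\in I,\ i\ne j}|\hat E_{ij}-(E_I)_{ij}|=O\bigl(n^{-3/2}\sqrt{\log n}\bigr).
\]

\subsection{The role of the hypotheses}

In both examples, the root has two children $C_1,C_2$, which are at the last level. Write $p=w_{[0,1]}$ and $q_a=w_{C_a}$. Then $\nu([0,1])=p$ and $\nu(C_a)=p+\mu(C_a)(q_a-p)$.

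\begin{example}\label{ex:constant}
The multiplicity assumption cannot simply be omitted. Take $q_1=q_2=p$ and $|C_1|=|C_2|$. For each bisection of the vertices, consider the event that $\hat H$ has a unique, simple eigenvalue closest to $p$, whose eigenvector separates that bisection by sign. These events are disjoint. They are equally likely, because the law of the graph is invariant under relabelling. So the bisection $\{C_1,C_2\}$ is recovered with probability at most $2/\binom n{n/2}$.
\end{example}

\begin{example}\label{ex:fiedler}
The Fiedler clause holds exactly when $p<\min(q_1,q_2)$. At equality the root eigenvalue is not simple. If $p>\min(q_1,q_2)$, then by \eqref{eq:norm} and Weyl's inequality, the second smallest eigenvalue $\theta$ of $\hat H$ converges in probability to $\min_a\nu(C_a)\in(0,p)$.

Suppose that a Fiedler vector $y$ is positive on $C_1$ and negative on $C_2$. As $y\perp\one$, we may put $S=\sum_{i\in C_1}y_i=\sum_{j\in C_2}|y_j|>0$. By Hoeffding's inequality, with probability tending to one, every vertex is adjacent to a fraction $p+o(1)$ of the opposite community. Summing $\hat Hy=\theta y$ over $C_1$ then gives
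\[
n\theta S=\sum_{i\in C_1,\ j\in C_2}A_{ij}(y_i+|y_j|)=(p+o(1))\,nS,
\]
a contradiction. So the probability that a Fiedler vector separates the communities tends to zero.
\end{example}

\section{The spectral threshold for one-level hierarchical graphons}\label{sec:threshold}

The sign structure theorem is also invoked in \cite[Section 7]{ML} for \emph{one-level hierarchical graphons}. These have $m\ge2$ communities $C_1,\dots,C_m$, a constant edge probability $p>0$ between communities, and arbitrary continuous kernels inside them. They need not be ultrametric, but Proposition~\ref{prop:entrywise} still applies.

Let $H_a$ be the analogue of $H$ for the restriction of $P$ to $C_a$, normalized by $|C_a|$, and let $\rho_a^k$ be its second smallest eigenvalue. The \emph{Fiedler matrix} $E_F$ is the spectral projector of $H$ for its smallest positive eigenvalue.

\begin{cor}
Suppose that $\rho_a^k\to\rho_a$ for each $a$, and let $k$ be sufficiently large.
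\begin{enumerate}
\item If $p<\min_a\rho_a$, then $E_F=E_{[0,1]}$. For some $c>0$, with probability at least $1-e^{-cn}$, the projector of $\hat H$ for its eigenvalues of index $2,\dots,m$, in increasing order, is positive within communities and negative between them.
\item If $p>\min_a\rho_a$, then $E_F$ is supported on the blocks $C_a\times C_a$ for which $\mu(C_a)(\rho_a^k-p)$ is smallest.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\mathcal U_a$ be the space of vectors supported in $C_a$ with sum zero. The constants, $\mathcal V_{[0,1]}$ and the $\mathcal U_a$ form an orthogonal decomposition of $\mathbb R^n$. The formula $n(Hf)_i=\sum_lP_{il}(f_i-f_l)$ shows that $H$ acts on these spaces as $0$, $p$ and $p+\mu(C_a)(H_a-p)$, respectively. Its smallest eigenvalue on $\mathcal U_a$ is $p+\mu(C_a)(\rho_a^k-p)>0$. Both assertions about $E_F$ follow.

In the first case, choose $\delta>0$ such that $4\delta\le p$ and, for all large $k$, the eigenvalues on every $\mathcal U_a$ are at least $p+4\delta$. For $i\in C_a$, the projection of $e_i$ onto $\mathcal U_a$ has squared norm $1-1/|C_a|$. Hence, for large $k$,
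\[
H_{ii}\ge(p+4\delta)(1-1/|C_a|)\ge p+3\delta.
\]
The circle of centre $p$ and radius $2\delta$ therefore satisfies the hypothesis of Proposition~\ref{prop:entrywise}, with all diagonal entries outside it. The choice $\varepsilon=\eta\delta^4/18$ now gives the signs exactly as in Theorem~\ref{thm:main}.
\end{proof}

\end{document}
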